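\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wz}{\omega^{(0)}}
\newcommand{\bD}{\bar\Delta}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{\bf Generator-free calibration estimation\\ for non-probability samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a non-probability sample, the generator of a Bregman calibration estimator acts as a selection model, and a wrong generator leaves a bias that does not vanish. We show that the generator need not be chosen. We assume that units are selected independently with probabilities bounded below, and that $p$ covariates are known for all $N$ population units. No condition is placed on the distribution of the covariates. We construct positive, outcome-free weights by averaging post-stratifications, and we prove a finite-sample oracle inequality against all generators with bounded curvature ratio and bounded weights. If any one of them describes the selection, every bounded outcome is estimated with error of order $(p\log N/N)^{1/2}$. If that generator also has a bounded third derivative and $p\le N^{1/15}$, a second set of outcome-free weights is root-$N$ consistent, with asymptotic variance no larger than that of design-optimal calibration with \emph{known} inclusion probabilities. It gives valid Wald intervals whenever this variance is nondegenerate. An extension based on exhaustive search covers arbitrary monotone links of a sparse high-dimensional index. No method that uses only the sample and the population totals is consistent under every generator.
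\end{abstract}

\section{Introduction}\label{sec:intro}

Calibration weighting is the usual way to bring population information into a survey estimator. Following Deville and S\"arndal (1992), one moves a set of base weights as little as possible, in a chosen distance, until they reproduce known totals. In a probability sample all the standard distances give consistent estimators. Under nonresponse or self-selection this is no longer so. The distance then fixes the link function of an implicit selection model, and a wrong link causes bias (Haziza and Lesage, 2016).

Kim, Kwon and Qiu (2026) formulate calibration as a Bregman projection in weight space and treat the generator $G$ as a tuning parameter. When the inclusion probabilities are known and sampling is Poisson, they identify the best choice: contrast entropy attains the design-optimal variance of Montanari (1987). When the probabilities are unknown, their simulations show that the bias can depend on $G$, and no rule for choosing it is given.

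A natural response is to estimate the generator. This is a nonparametric problem, and a monotone Lipschitz link can in general be estimated only at rate $N^{-1/3}$. Semiparametric single-index methods recover root-$N$ inference for a mean, but they rely on an identified index and on smoothly distributed covariates. Such conditions are hard to justify for the mixed categorical covariates of a survey frame.

In this paper we learn \emph{strata} and do not estimate the link. We average post-stratification weights over several linear indices, chosen so that the average is nearly calibrated. A Pythagorean identity, valid for all generators at once, then shows that the strata fit the selection mechanism as well as any generator does, up to a parametric remainder.

We obtain four results. All of them concern independent selection with probabilities bounded below, and the first three use covariates known for every unit. First, one set of positive weights, computed in polynomially many convex steps, satisfies an oracle inequality against every generator with bounded curvature ratio and bounded weights. The resulting error bound is doubly robust. It has order $(p\log N/N)^{1/2}$ for bounded outcomes when some such generator is correct. Second, if the correct generator has a bounded third derivative and $p\le N^{1/15}$, refined weights are asymptotically at least as precise as design-optimal calibration with known inclusion probabilities. These weights are randomized and need not be positive. Neither result requires densities, eigenvalue conditions, identification of the index, or an outcome model. Third, by exhaustive search, a similar error bound holds when the selection probability is an arbitrary monotone function of a sparse index. Fourth, population totals alone cannot deliver consistency under every generator.

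Section~\ref{sec:basic} gives the setting and the impossibility result. Section~\ref{sec:method} constructs the weights and discusses related work. Section~\ref{sec:theory} contains the oracle inequality and the efficiency theorem. Section~\ref{sec:ext} treats high-dimensional covariates, and Section~\ref{sec:disc} discusses limitations. The proofs are in the supplementary material at the end.

\section{Setting and preliminary}\label{sec:basic}

The population consists of fixed pairs $(x_i,y_i)$, $i=1,\dots,N$, with $N\ge4$. The target is $\mu=N^{-1}\sum_iy_i$. Let $X$ be the $N\times p$ matrix with rows $x_i^\top$. We observe $y_i$ on $S=\{i:\delta_i=1\}$. The probabilities $\pi_i=\Pp(\delta_i=1)$ are unknown, and $d_i=1/\pi_i$. Base weights $\wz_i$ are given. They may be constant, or they may come from a working model. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product. Products and functions of vectors act coordinatewise.

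\begin{assumption}[Selection]\label{as:sel}
The $\delta_i$ are independent. The $d_i$ and the nonrandom $\wz_i$ lie in a compact interval $I\subset(0,B]$, where $B\ge2$. The pairs $(x_i,\wz_i)$ are known for all units, and the column space of $X$ contains the constants.
\end{assumption}

For a convex generator $G$ with derivative $g$, put
\[
D_G(a\|b)=G(a)-G(b)-g(b)(a-b),\qquad
\cD_G(\omega\|\omega')=\sum_{i=1}^N\pi_iD_G(\omega_i\|\omega_i').
\]
The Bregman calibration weights of Kim, Kwon and Qiu (2026) have the form
\begin{equation}\label{eq:link}
g(\omega_i)=g(\wz_i)+x_i^\top\lambda,
\end{equation}
with $\lambda$ chosen so that $\sum_{i\in S}\omega_ix_i=\sum_{i=1}^Nx_i$.

For $\kappa\ge1$, let $\cW_\kappa$ be the set of pairs $(G,\omega)$ such that $G\in C^2(I)$, $1\le G''\le\kappa$ on $I$, and $\omega\in I^N$ satisfies \eqref{eq:link} for some $\lambda$ and all $i$. Rescaling $G$ does not change the family \eqref{eq:link}, so $\kappa$ bounds only the ratio of the largest to the smallest curvature. Every $C^2$ generator with $G''>0$ on $I$ is covered for some $\kappa$. This includes squared loss, exponential tilting, empirical likelihood, Hellinger distance and, if $I\subset(1,\infty)$, contrast entropy. With constant base weights, \eqref{eq:link} also describes the Deville--S\"arndal family. Define
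\[
\cE=\inf_{(G,\omega)\in\cW_\kappa}N^{-1/2}\|d-\omega\|.
\]
For fixed weights $\omega$, the largest bias over outcomes with mean square one is $N^{-1/2}\|\pi(d-\omega)\|$. So, up to a factor $B$, $\cE$ is the smallest worst-case bias available to an oracle who picks both $G$ and $\lambda$.

Ordinary calibration uses the unsampled units only through totals. That information cannot replace the oracle, even if the generator is selected from the data.

\begin{proposition}\label{prop:totals}
There are two sequences of populations satisfying Assumption~\ref{as:sel}, with $p=2$, constant base weights, $0\le y_i\le1$, fixed $\kappa$ and $B$, and $\cE=0$, such that no function of the unlabelled sample values $(x_i,y_i)$ and the totals $\sum_{i=1}^Nx_i$ is consistent for $\mu$ along both.
\end{proposition}

\section{Balanced post-stratification framework}\label{sec:method}

Let $T$ be a partition of the population into strata $h$. Write $N_h$ for the size of $h$, $n_h$ for its sample size, and $\bar f_h$ for the mean over $h$ of a vector $f\in\R^N$. Put
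\[
\|f\|_h^2=\sum_{i\in h}(f_i-\bar f_h)^2,\qquad \|f\|_T^2=\sum_h\|f\|_h^2 .
\]
A sampled unit $i\in h$ has post-stratification weight $\omega^T_i=N_h/n_h$. Its population counterpart is the \emph{ideal weight} $d^T_i=1/\bar\pi_h\in I$. The two imbalance vectors are
\[
\Delta_T=1-\delta\,\omega^T,\qquad \bD_T=1-\pi\,d^T,
\]
where $\delta_i\omega_i^T=0$ off the sample. The vector $\bD_T$ sums to zero in each stratum, so
\begin{equation}\label{eq:cs}
|\ip{\bD_T}{f}|\le\|\bD_T\|\,\|f\|_T .
\end{equation}

\subsection{Construction of the weights}

Let $\cK=\{X\lambda:\lambda\in\R^p\}\cap[0,1]^N$ be the polytope of normalized linear indices, and let $z=\wz/\max_i\wz_i$. Fix a stratum size $m\le N$ and the integer $k$ with $N\le4^k<4N$. Number the cells of the $2^k\times2^k$ grid on the unit square along the Hilbert curve.

Given $v\in\cK$, sort the units by the number of the cell containing $(z_i,v_i)$, breaking ties by label. Cut the list into consecutive blocks of size $m$, and merge any remainder into the last block. Call this partition $T_m(v)$.

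\begin{lemma}\label{lem:strata}
For $T=T_m(v)$ we have $\|z\|_T^2+\|v\|_T^2\le80m$. As $v$ ranges over $\cK$, at most $N^{3p}$ partitions arise.
\end{lemma}

A \emph{mixture} is a finite list of indices $v_t\in\cK$ with probabilities $\alpha_t$. Given a map $\Delta:\cK\to\R^N$, call the mixture \emph{balanced} if
\begin{equation}\label{eq:bal}
\max_{u\in\cK}\ \sum_t\alpha_t\ip{\Delta(v_t)}{u-v_t}\le1 .
\end{equation}
Unless stated otherwise, $\Delta(v)=\Delta_{T_m(v)}$. Condition \eqref{eq:bal} then says that the mixture balances every index about as well as its components balance their own indices. It can be checked by one linear program.

\begin{lemma}\label{lem:exist}
Suppose $\|\Delta(v)\|\le\Gamma$ on $\cK$. Start from $v_1=0$, and let $v_{t+1}$ be the Euclidean projection of $v_t+\Gamma^{-2}\Delta(v_t)$ onto $\cK$. The uniform mixture of the first $\lceil N\Gamma^2\rceil$ iterates is balanced. For $\Delta(v)=\Delta_{T_m(v)}$ one may take $\Gamma^2=2mN$.
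\end{lemma}

By Carath\'eodory's theorem, a balanced mixture can be reduced to at most $p+2$ components. For any balanced mixture, write $T_t=T_m(v_t)$ and define
\[
\widehat\omega_i=\sum_t\alpha_t\,\omega_i^{T_t},\qquad
\widehat\mu=\frac1N\sum_{i\in S}\widehat\omega_iy_i .
\]
The construction of the weights involves neither a generator nor the outcome.

\subsection{Pythagorean decomposition for strata}

\begin{proposition}\label{prop:pyth}
For every partition $T$ and every $(G,\omega)\in\cW_\kappa$, with $\lambda$ as in \eqref{eq:link},
\begin{equation}\label{eq:pyth}
\cD_G(d\|d^T)+\cD_G(d^T\|\omega)=\cD_G(d\|\omega)+\ip{\bD_T}{g(\wz)}+\ip{\bD_T}{X\lambda}.
\end{equation}
\end{proposition}

This identity explains the construction. The first inner product is small because the base weights are nearly constant within strata. The second is small on average over a balanced mixture. Neither fact depends on knowing $G$. Balance is imposed on $\Delta_T$ and not on $\bD_T$, which introduces sampling error. That error scales with the within-stratum variation of $X\lambda$, so the second term on the left absorbs it. This is the source of the parametric remainder.

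\subsection{Related work and structural distinctions}

\paragraph{Calibration and multiple robustness.}
The Pythagorean theorem of Kim, Kwon and Qiu (2026) concerns the projection under one generator, whereas $d^T$ in \eqref{eq:pyth} is the same for all generators. Multiply robust weights (Han and Wang, 2013) are consistent if one of finitely many working models is right. Here the set of working models is infinite-dimensional.

\paragraph{Propensity stratification and unknown links.}
Stratifying on an estimated propensity goes back to Rosenbaum and Rubin (1984) and Little (1986). Wang et al.\ (2016) let the number of strata grow. Van der Laan, Luedtke and Carone (2024) calibrate fitted nuisance functions by isotonic regression. These methods take the fitted score as given. Liu and Qin (2024) obtain root-$N$ inference under a monotone single-index propensity, and Balabdaoui, Groeneboom and Hendrickx (2019) estimate such an index at the root-$N$ rate. Both work in fixed dimension under regularity conditions on the covariate distribution. Our results hold for every fixed covariate matrix, and they allow a base weight to enter through the unknown link.

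\paragraph{Omniprediction.}
The closest ideas come from learning theory. Gopalan et al.\ (2022) introduced predictors that compete under many losses at once, and Gopalan et al.\ (2023) related them to a Pythagorean theorem. Building on the Isotron of Kalai and Sastry (2009), Hu, Tian and Yang (2025) alternate gradient steps with isotonic fits and retain all the iterates. Our algorithm follows that plan, with small strata replacing isotonic fits. Their excess-loss bound for bi-Lipschitz links is of order about $N^{-1/2}$, which corresponds to a root mean square error of $N^{-1/4}$. We bound a different object, the loss of the ideal weights $d^T$. Under a correct model it is of order $p\log N/N$ per unit, and it is the object that governs bias.

\paragraph{Other ingredients.}
Lemma~\ref{lem:exist} is the regret bound of Zinkevich (2003). Conditions like \eqref{eq:bal} appear in Foster and Hart (2021). For stratification along the Hilbert curve, see He and Owen (2016). The correction in Section~\ref{sec:eff} is of the type used for debiased regression adjustment by Chang, Middleton and Aronow (2024) and Lu, Yang and Wang (2023). The selection rule in Section~\ref{sec:ext} is a minimum distance rule in the spirit of Yatracos (1985).

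\section{Finite-sample and asymptotic properties}\label{sec:theory}

\subsection{An oracle inequality over generators}

Write $\operatorname{osc}(f)=\max_if_i-\min_if_i$.

\begin{theorem}\label{thm:oracle}
There is an absolute constant $C_0$ such that the following holds with $K=C_0(\kappa B)^{C_0}$. Suppose Assumption~\ref{as:sel} holds and $Kp\log N\le m\le N$. For each $y\in\R^N$, with probability at least $1-1/N$, every balanced mixture has these properties.
\begin{enumerate}
\item[(a)] $1\le\widehat\omega_i\le2B$ for $i\in S$, and $\sum_{i\in S}\widehat\omega_i=N$.
\item[(b)] Simultaneously for all $(G,\omega)\in\cW_\kappa$,
\[
\Big\{\frac1N\sum_t\alpha_t\cD_G(d\|d^{T_t})\Big\}^{1/2}
\le\Big\{\frac{1+m^{-1}}N\,\cD_G(d\|\omega)\Big\}^{1/2}+K\sqrt{\frac mN}.
\]
\item[(c)] For all $\beta\in\R^p$,
\[
|\widehat\mu-\mu|\le K\Big(\cE+\sqrt{\frac mN}\Big)
\Big(\frac{\|y-X\beta\|}{\sqrt N}+\operatorname{osc}(X\beta)\sqrt{\frac mN}\Big).
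\]
\end{enumerate}
\end{theorem}

In part (b), each generator is judged by its own divergence, and the leading constant tends to one. The statement concerns the ideal weights of the learned strata. The realized weights are noisier, and part (c) accounts for that noise.

Take $\beta=0$ and $m=\lceil Kp\log N\rceil$ in (c). If some generator is correct, so that $\cE=0$, the error has order $(p\log N/N)^{1/2}$ for every outcome with bounded mean square. For fixed $p$ this is the parametric rate up to $\sqrt{\log N}$. If $\kappa$ and $B$ are fixed but unknown, $m=\lceil p\log^2N\rceil$ meets the lower bound on $m$ for large $N$. Taking $y=X\beta$ gives the tolerance to which the calibration equations hold, which has order $m/N$ when $\cE=0$.

\begin{remark}[Double robustness]
Suppose $y=f+e$, where the errors are independent of each other and of the selection, with mean zero and variance at most $\sigma^2$. Apply (c) to $f$. By (a), the errors add a term with conditional standard deviation at most $2B\sigma/\sqrt N$. The misspecification term is $\cE\,N^{-1/2}\|f-X\beta\|$. The product-rate condition of Kim, Kwon and Qiu (2026) has $N^{-1/2}\|d-\wz\|$ in place of $\cE$. That quantity is never smaller, since $\lambda=0$ is allowed in \eqref{eq:link}. Cross-fitted base weights with values in $I$ are covered by applying the theorem within each fold, conditionally on the other folds.
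\end{remark}

\subsection{Efficiency and inference with an unknown generator}\label{sec:eff}

\begin{assumption}[Some generator is correct]\label{as:model}
There is a $G\in C^3(I)$ with $|G'''|\le\kappa$ and $(G,d)\in\cW_\kappa$. The constants $\kappa$ and $B$ do not depend on $N$. Also $|y_i|\le1$ for all $i$, and $p\le N^{1/15}$.
\end{assumption}

The generator and $\lambda$ are unknown and may change with $N$. Put $\varepsilon=1/\log N$, $m=\lceil N^{1/7}\rceil$ and $M=m^2$. The refined weights are built in two steps.

\emph{Step 1.} Place each sampled unit in a pilot sample $S'$ independently with probability $\varepsilon$. Let $\Delta'_T$ be the imbalance vector computed from $S'$. Use Lemma~\ref{lem:exist} to find a balanced mixture for
\[
\Delta(v)=m^{-1}\Delta'_{T_m(v)}+M^{-1}\Delta'_{T_M(v)},
\]
and draw one index $\widehat v$ from that mixture.

\emph{Step 2.} Give weight one to the pilot units and delete them from the strata of $T_M(\widehat v)$. Suppose a reduced stratum has $L$ units, of which $n$ are sampled. Let $Q$ be the $L\times L$ orthogonal projection onto the span of the columns of $(X,z)$, restricted to these units and centered. Give each sampled unit the weight
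\begin{equation}\label{eq:ref}
\widetilde\omega_i=\frac Ln(1-Q_{ii})-\frac{L(L-1)}{n(n-1)}\sum_{j\ne i}\delta_jQ_{ij},
\end{equation}
with the convention $0/0=0$. Set $\widetilde\mu=N^{-1}\sum_{i\in S}\widetilde\omega_iy_i$.

In each reduced stratum, let $P=Q+L^{-1}\mathbf 1\mathbf 1^\top$ and let $r=y-Py$ be the population least squares residual. Define
\[
\widetilde\pi_i=\frac{1-\varepsilon}{d_i-\varepsilon},\qquad
V=\sum_{i\notin S'}(\widetilde\pi_i^{-1}-1)r_i^2,\qquad
V_{\rm opt}=\min_\beta\sum_{i=1}^N(d_i-1)(y_i-x_i^\top\beta)^2 .
\]
The variance estimator is the following sum over reduced strata with $n>0$:
\[
\widehat V=\sum\Big(\frac Ln-1\Big)\Big\{\frac Ln\|\delta y\|^2-\frac{L^2}{n^2}\|P(\delta y)\|^2\Big\}.
\]

\begin{theorem}\label{thm:eff}
Along every sequence of populations satisfying Assumptions~\ref{as:sel} and~\ref{as:model},
\begin{equation}\label{eq:lin}
\widetilde\mu-\mu=\frac1N\sum_{i\notin S'}\Big(\frac{\delta_i}{\widetilde\pi_i}-1\Big)r_i+o_p(N^{-1/2}).
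\end{equation}
Given $(S',\widehat v)$, the summands are independent with mean zero and total variance $V$. Moreover,
\[
V\le V_{\rm opt}+o_p(N),\qquad \widehat V=V+o_p(N).
\]
If $\Pp(V\ge cN)\to1$ for some $c>0$, then $N(\widetilde\mu-\mu)/\widehat V^{1/2}$ converges in distribution to the standard normal law.
\end{theorem}

The quantity $V_{\rm opt}/N^2$ is the smallest variance of a linear difference estimator that uses the true $\pi_i$. It is the variance attained asymptotically by contrast-entropy calibration with known probabilities. It also bounds from below the linearization variance of Bregman calibration with the correct generator. Thus, relative to these benchmarks, not knowing the generator or the probabilities costs nothing to first order. Because the theorem holds along every sequence, it covers discrete or collinear covariates, and indices that are weak or zero.

\begin{remark}[Nondegeneracy]
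The last condition holds if $\pi_i\le1-c'$ and the $y_i\in[-1,1]$ are drawn independently, and independently of the selection, with variances at least $c'>0$. Indeed, $\|r\|^2$ is a quadratic form in $y$ whose matrix is a projection independent of $y$. Its rank is at least $N/3$ with probability tending to one. The conditional mean of $\|r\|^2$ is then at least $c'N/3$, and its conditional variance is $O(N)$.
\end{remark}

\section{Extension to high-dimensional auxiliary variables}\label{sec:ext}

When selection depends on a single score, the curvature bound and the restriction on $p$ can both be removed, at a computational price. Let $\cR\subset\R^N$ be a fixed finite set of score vectors. Put $\ell=\log(N|\cR|)$ and $m=\lceil\sqrt{N\ell}\,\rceil$.

For $v\in\cR$, form $T(v)$ by sorting the units on $v_i$ and cutting blocks of size $m$ as before. For a partition $T$ and $u\in\cR$, define within-stratum rank scores
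\[
\rho^{T,u}_i=N_h^{-1}\sum_{j\in h}\operatorname{sign}(u_i-u_j),\qquad i\in h .
\]
Choose $\check T$ among the $T(v)$ to minimize $\max_{u\in\cR}|\ip{\Delta_T}{\rho^{T,u}}|$. Let $\check\mu$ be the post-stratified mean based on $\check T$.

\begin{theorem}\label{thm:rank}
Suppose the $\delta_i$ are independent, $\pi_i\ge1/B$ and $|y_i|\le1$. There is a constant $K$, depending only on $B$, such that if $N\ge K\ell$, then with probability at least $1-1/N$,
\[
|\check\mu-\mu|\le K\Big\{\min_{u\in\cR}\ \min_{F}\ \frac1N\sum_{i=1}^N|\pi_i-F(u_i)|+\sqrt{\frac\ell N}\Big\},
\]
where $F$ ranges over all monotone functions from $\R$ to $[0,1]$.
\end{theorem}

Indices $X\lambda$ with at most $s$ nonzero coefficients induce at most $(pN^2)^s$ weak orderings of the units. Taking one representative of each gives $\ell\le3s\log(pN)$. So if $\pi_i$ is any monotone function of such an index, the error has order $\{s\log(pN)/N\}^{1/2}$. The link may have jumps, or flat parts as in range-restricted calibration.

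\section{Discussion}\label{sec:disc}

When covariates are available for the whole population, the generator can be treated as a nuisance. The calibration equations, imposed on a mixture of post-stratifications, make the strata nearly homogeneous in the selection probability if any generator in $\cW_\kappa$ is correct. This suffices for estimation at nearly the parametric rate and, under Assumption~\ref{as:model}, for precision matching design-optimal calibration.

Several limits should be noted. When no generator is correct, Theorem~\ref{thm:oracle} compares worst-case biases and does not assert superiority for each outcome. The weights satisfy the calibration equations only approximately. We have not optimized the constants, the iteration count or the exponent $1/15$, and we report no numerical study. It remains open whether a reference sample can replace the full frame, and whether the efficiency of Theorem~\ref{thm:eff} can be attained with positive weights.

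\appendix
\section{Supplementary material: proofs}

We write $a\lesssim b$ if $a\le C(\kappa B)^Cb$ for an absolute constant $C$. The constants in Lemmas~\ref{lem:ratio} and~\ref{lem:noise} do not involve $\kappa$. Since $\|f\|_h^2=N_h^{-1}\sum_{i<j\in h}(f_i-f_j)^2$, applying a $c$-Lipschitz function to $f$ multiplies $\|f\|_h$ by at most $c$.

\subsection{Proofs for Sections~\ref{sec:basic} and~\ref{sec:method}}

\begin{proof}[Proof of Proposition~\ref{prop:totals}]
Use an intercept and a covariate with values $-1,0,1$, and let $y$ be its square. Let the inverse probabilities at these values be $(6,10,14)$ in the first population and $(7,8,15)$ in the second. Let the numbers of units be $j$ times these triples, with $j\to\infty$. Each triple is increasing, so a smooth $g$ with $g'\ge1$ on $I=[6,15]$ maps it to an arithmetic progression. Hence $\cE=0$ for a fixed $\kappa$.

Both populations have totals $(30j,8j)$, and their means are $20/30$ and $22/30$. The data reduce to three independent binomial counts, each with mean $j$. By the local limit theorem, the total variation distance between the two laws tends to that between two nondegenerate centered normal laws, which is below one. So the two probabilities of an error of at least $1/30$ cannot both tend to zero.
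\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strata}]
In the Hilbert numbering, each aligned run of $4^j$ cells is a square of side $2^{j-k}$, and consecutive runs share an edge. Let $l_h$ be the difference between the largest and smallest cell numbers in stratum $h$. Take the least $j\ge0$ with $4^j\ge l_h+1$. The stratum lies in at most two consecutive runs, so its squared diameter is at most $5\cdot4^{j-k}\le20(l_h+1)4^{-k}$. Now $\sum_h(l_h+1)\le2\cdot4^k$ and $N_h<2m$, which gives the bound $80m$.

The partition is determined by at most $N2^k\le N^2$ indicators $1\{x_i^\top\lambda\ge a2^{-k}\}$, with $a$ an integer. A family of $J$ half-spaces in $\R^p$ produces at most $\sum_{i\le p}\binom Ji\le(J+1)^p$ membership patterns. This gives the count.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Projection onto $\cK$ is a contraction, so for $u\in\cK$,
\[
\|v_{t+1}-u\|^2\le\|v_t-u\|^2-2\Gamma^{-2}\ip{\Delta(v_t)}{u-v_t}+\Gamma^{-2}.
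\]
Sum over $J\ge N\Gamma^2$ steps and use $\|u\|^2\le N$. The average inner product is at most $N\Gamma^2/(2J)+1/2\le1$. Finally, stratum $h$ contributes $N_h^2/n_h-N_h$ to $\|\Delta_T\|^2$ if $n_h>0$, and $N_h$ otherwise. Hence $\|\Delta_T\|^2\le2mN$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pyth}]
The definition of $D_G$ gives
\[
D_G(a\|b)+D_G(b\|c)=D_G(a\|c)+(a-b)\{g(c)-g(b)\}.
\]
Take $(a,b,c)=(d_i,d_i^T,\omega_i)$, multiply by $\pi_i$ and sum. We have $\pi(d-d^T)=\bD_T$, and $\ip{\bD_T}{g(d^T)}=0$ because $g(d^T)$ is constant in strata. Now use \eqref{eq:link}.
\end{proof}

\subsection{Sampling error of post-stratification}

Consider a group of $L\ge8B$ units, selected independently with $\pi_i\ge1/B$, and let $n$ be the number selected. Let $\bar\pi$ be the mean of the $\pi_i$. Put $a_i=\pi_i/\bar\pi$, $b_i=a_i-1$ and $\sigma_b=\|b\|/\sqrt L$. Chernoff's inequality gives
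\begin{equation}\label{eq:chern}
\Pp(n\le L\bar\pi/2)\le e^{-L/(8B)}.
\end{equation}
The next lemma shows that the bias caused by a random denominator is proportional to the heterogeneity of the group, apart from an exponentially small term. This is what permits very many small strata.

\begin{lemma}\label{lem:ratio}
Let $\phi_i=\E(L\delta_i/n)$ and, for $i\ne j$, $\phi_{ij}=\E[L(L-1)\delta_i\delta_j/\{n(n-1)\}]$, with $0/0=0$. Then
\[
|\phi_i-a_i|\lesssim\frac{|b_i|+\sigma_b}L+e^{-L/(8B)},\qquad
|\phi_{ij}-a_ia_j|\lesssim\frac{|b_i|+|b_j|+\sigma_b}L+e^{-L/(8B)}.
\]
\end{lemma}

\begin{proof}
Let $n'$ be a sum of independent Bernoulli variables with $\E n'=\nu>0$. Then
\[
\frac1{\nu+1}\le\E\frac1{n'+1}\le\frac1\nu,\qquad
\frac1{(\nu+1)(\nu+2)}\le\E\frac1{(n'+1)(n'+2)}\le\frac1{\nu^2}.
\]
The lower bounds are Jensen's inequality. For the upper bounds, integrate $\E(1-s)^{n'}\le e^{-\nu s}$ against $ds$ and $s\,ds$ on $[0,1]$.

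For distinct $i,j,k$, only samples with $\delta_i\ne\delta_k$ contribute to the following differences:
\begin{align*}
\phi_i-\phi_k&=(\pi_i-\pi_k)\,\E\frac L{n'+1}=(b_i-b_k)\{1+O(B/L)\},\\
\phi_{ij}-\phi_{kj}&=(\pi_i-\pi_k)\pi_j\,\E\frac{L(L-1)}{(n'+1)(n'+2)}=(b_i-b_k)a_j\{1+O(B/L)\}.
\end{align*}
In each line $n'$ counts the selected units other than those named, so $L\bar\pi-3\le\nu\le L\bar\pi$ and $L\bar\pi\ge8$.

Average the first line over $k$. The average of $\phi_k$ is $\Pp(n\ge1)$, and that of $a_k$ is one. With \eqref{eq:chern}, this proves the first claim.

Put $\eta_{ij}=\phi_{ij}-a_ia_j$. Any pair can be turned into any other by at most two replacements. So the second line gives $|\eta_{ij}-\eta_{kl}|\lesssim(|b_i|+|b_j|+|b_k|+|b_l|)/L$. The average of $\eta_{kl}$ over $k\ne l$ is $\sigma_b^2/(L-1)-\Pp(n<2)$, and $\sigma_b\le B$. Averaging proves the second claim.
\end{proof}

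\begin{lemma}\label{lem:noise}
Let $T$ be a fixed partition with all $N_h\ge m\ge8B\log N$. Let $A_T$ be the event that $n_h>N_h\bar\pi_h/2$ for all $h$. Then $\Pp(A_T^c)\le Ne^{-m/(8B)}$. For fixed $f\in\R^N$ and $\tau\ge1$, the inequality
\begin{equation}\label{eq:noise}
|\ip{\Delta_T-\bD_T}{f}|\lesssim\|f\|_T\big(\sqrt\tau+\|\bD_T\|/m\big)
\end{equation}
holds on $A_T$, outside an event of probability at most $2e^{-\tau}$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:chern}. On $A_T$ both imbalance vectors sum to zero in each stratum, so we may assume $\bar f_h=0$. Let $\psi_h=\min(N_h/n_h,2B)$ and
\[
W_h=\psi_h\sum_{i\in h}(\delta_i-\pi_i)f_i+(\psi_h-\bar\pi_h^{-1})\sum_{i\in h}\pi_if_i .
\]
The $W_h$ are independent, and $\ip{\bD_T-\Delta_T}{f}=\sum_hW_h$ on $A_T$. We have
\[
|\psi_h-\bar\pi_h^{-1}|\le2B^2|n_h/N_h-\bar\pi_h|,\qquad
\Big|\sum_{i\in h}\pi_if_i\Big|\le\sqrt{N_h}\,\|f\|_h .
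\]
By Hoeffding's inequality, $W_h$ therefore has sub-Gaussian norm $\lesssim\|f\|_h$. For independent centered variables, squared sub-Gaussian norms add up to an absolute constant (Vershynin, 2018, Section 2.6). Hence $|\sum_h(W_h-\E W_h)|\lesssim\|f\|_T\sqrt\tau$ with probability at least $1-2e^{-\tau}$.

Removing the truncation in $\psi_h$ changes $\E W_h$ by at most $N_h\|f\|_he^{-m/(8B)}$. The mean then becomes $\sum_{i\in h}(\phi_i-a_i)f_i$. Apply Lemma~\ref{lem:ratio}, noting that $b=-\bD_T$ on $h$. The Cauchy--Schwarz inequality gives
\[
\sum_h|\E W_h|\lesssim\|f\|_T\big(\|\bD_T\|/m+Ne^{-m/(8B)}\big),
\]
and $Ne^{-m/(8B)}\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

\emph{The good event.} Let $\mathcal F$ be the span of $y$ and the columns of $X$. For each partition $T=T_m(v)$, take a $1/2$-net of the unit ball of the seminorm $\|\cdot\|_T$ on $\mathcal F$, with at most $5^{p+1}$ points. Apply Lemma~\ref{lem:noise} with $\tau=m$ at each point. By Lemma~\ref{lem:strata}, the total failure probability is at most
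\[
N^{3p}\big(Ne^{-m/(8B)}+2\cdot5^{p+1}e^{-m}\big)\le1/N .
\]
Outside this event, $A_T$ holds for every such $T$, and by linearity \eqref{eq:noise} holds with $\tau=m$ for all $f\in\mathcal F$. The rest of the proof is deterministic. Part (a) follows from $A_T$.

\emph{Part (b).} Fix $(G,\omega)\in\cW_\kappa$. By \eqref{eq:link}, we can write $X\lambda=c\mathbf 1+Ru$ with $u\in\cK$ and $0\le R\le2\kappa B$. Fix $v\in\cK$ and $T=T_m(v)$. Put $D_1(T)=\cD_G(d\|d^T)$ and $D_2(T)=\cD_G(d^T\|\omega)$. The curvature bounds and Lemma~\ref{lem:strata} give
\begin{equation}\label{eq:curv}
\|\bD_T\|^2\le2D_1,\qquad \|d^T-\omega\|^2\le2BD_2,\qquad \|g(\wz)\|_T+\|v\|_T\lesssim\sqrt m .
\end{equation}
Since $\|g(\omega)\|_T\le\|g(\omega)-g(d^T)\|\le\kappa\|\omega-d^T\|$, equation \eqref{eq:link} yields
\[
R\|u-v\|_T\lesssim\sqrt{D_2}+\sqrt m .
\]
Now write
\[
\ip{\bD_T}{X\lambda}=R\ip{\Delta_T}{u-v}+R\ip{\bD_T}{v}-R\ip{\Delta_T-\bD_T}{u-v}
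\]
and substitute into \eqref{eq:pyth}. By \eqref{eq:cs}, \eqref{eq:noise} and \eqref{eq:curv},
\[
D_1+D_2-\cD_G(d\|\omega)-R\ip{\Delta_T}{u-v}
\lesssim\sqrt{mD_1}+\big(\sqrt{D_2}+\sqrt m\big)\big(\sqrt m+\sqrt{D_1}/m\big).
\]
Young's inequality absorbs the terms containing $\sqrt{D_2}$ into $D_2$ on the left. So, for some $K_1\lesssim1$ and all $v\in\cK$,
\begin{equation}\label{eq:key}
D_1\le\cD_G(d\|\omega)+R\ip{\Delta_T}{u-v}+K_1\big(\sqrt{mD_1}+m+D_1/m^2\big).
\end{equation}

Average over a balanced mixture, and put $Z^2=\sum_t\alpha_tD_1(T_t)$. By \eqref{eq:bal} and Jensen's inequality,
\[
Z^2\le\cD_G(d\|\omega)+R+K_1\big(\sqrt m\,Z+m+Z^2/m^2\big).
\]
Choose $C_0$ large enough that $m\ge2K_1$. Then $Z^2\le(1+m^{-1})\cD_G(d\|\omega)+K_2(\sqrt m\,Z+m)$ with $K_2\lesssim1$. Solving this quadratic inequality proves (b).

\emph{Part (c).} We have $\cD_G(d\|\omega)\le\kappa\|d-\omega\|^2/2$. So (b) and \eqref{eq:curv} give
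\[
\sum_t\alpha_t\|\bD_{T_t}\|\lesssim\gamma,\qquad\text{where }\gamma=\sqrt N\,\cE+\sqrt m .
\]
By \eqref{eq:cs} and \eqref{eq:noise},
\begin{equation}\label{eq:total}
|\ip{\Delta_T}{f}|\lesssim\|f\|_T\big(\|\bD_T\|+\sqrt m\big),\qquad f\in\mathcal F .
\end{equation}
Put $\Delta=\sum_t\alpha_t\Delta_{T_t}$, so that $N(\mu-\widehat\mu)=\ip\Delta y$. From \eqref{eq:total}, $|\ip\Delta{y-X\beta}|\lesssim\gamma\|y-X\beta\|$. For $u\in\cK$, \eqref{eq:bal} and \eqref{eq:total} give
\[
\ip\Delta u\le1+\sum_t\alpha_t\ip{\Delta_{T_t}}{v_t}\lesssim\gamma\sqrt m .
\]
The same bound holds for $\mathbf 1-u\in\cK$, and $\ip\Delta{\mathbf 1}=0$. Hence $|\ip\Delta{X\beta}|\lesssim\gamma\sqrt m\operatorname{osc}(X\beta)$. Adding the two bounds proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

Take $N$ large enough that $\varepsilon\le1/4$. The symbol $\tO$ hides constants and fixed powers of $\log N$.

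\emph{Homogeneity of the selected strata.} The pilot has independent inclusion indicators with probabilities $\varepsilon\pi_i$. Their inverses satisfy \eqref{eq:link} with base weights $\wz/\varepsilon$ and generator $\varepsilon^{-2}G(\varepsilon\,\cdot)$ on $I/\varepsilon$. This rescaling leaves $\kappa$ and the partitions unchanged and replaces $B$ by $B\log N$.

Thus \eqref{eq:key} applies to the pilot with $\omega=d/\varepsilon$. The approximation term is zero and the constants are $\tO(1)$. With probability at least $1-2/N$, the pilot divergences satisfy
\[
\tfrac12D_1(T_j(v))\le R\ip{\Delta'_{T_j(v)}}{u-v}+\tO(j),\qquad j\in\{m,M\},\ v\in\cK,
\]
with the same $u$ and the same $R=\tO(1)$ for both $j$. Divide by $j$, add the two inequalities, and average over the mixture of Step 1. The average of $D_1(T_m(v))/m+D_1(T_M(v))/M$ is then $\tO(1)$. Also $\|d\|_T^2\le2(B/\varepsilon)D_1(T)$. By Markov's inequality, with probability tending to one,
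\begin{equation}\label{eq:hom}
\|d\|^2_{T_m(\widehat v)}=\tO(m),\qquad \|d\|^2_{T_M(\widehat v)}=\tO(M).
\end{equation}
By Hoeffding's inequality and Lemma~\ref{lem:strata}, the pilot contains at most half of every stratum of every $T_M(v)$, except with probability $N^{3p+1}e^{-M/8}\to0$.

Condition on a value of $(S',\widehat v)$ with these properties. The $\delta_i$, $i\notin S'$, are now independent, with means $\widetilde\pi_i\ge1/(2B)$. Below, $h$ denotes a full stratum of $T_M(\widehat v)$. There are at most $N/M$ of these, and each is a union of strata of $T_m(\widehat v)$.

On the reduced stratum, use the notation of Lemma~\ref{lem:ratio} with $\widetilde\pi$ in place of $\pi$. Then $M/2\le L<2M$, $\operatorname{tr}Q\le p$, $Q\mathbf 1=0$ and $\|r\|\le\sqrt L$. Since $\widetilde\pi_i$ is a $2$-Lipschitz function of $d_i$, we have $\|b\|\lesssim\|d\|_h$. Define the independent remainders
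\[
U_h=\sum_i(\delta_i\widetilde\omega_i-1)y_i-\sum_i(\delta_i/\widetilde\pi_i-1)r_i,
\]
with sums over the reduced stratum. To prove \eqref{eq:lin}, it suffices to show that $\sum_h|\E U_h|=o(\sqrt N)$ and $\sum_h\E U_h^2=o(N)$.

\emph{Mean of the remainder.} From \eqref{eq:ref},
\[
\E U_h=\sum_iy_i\Big\{\phi_i(1-Q_{ii})-\sum_{j\ne i}\phi_{ij}Q_{ij}-1\Big\}.
\]
Replace $\phi_i$ by $a_i$ and $\phi_{ij}$ by $a_ia_j$. By Lemma~\ref{lem:ratio} and $\sum_{i,j}Q_{ij}^2\le p$, the change is $\lesssim\|b\|\sqrt{p/L}+L^2e^{-L/(16B)}$. By \eqref{eq:hom}, these changes sum to $\tO(\sqrt{pN/M})=o(\sqrt N)$. Since $Qa=Qb$ and $\sum_ib_i=0$, what remains is
\begin{equation}\label{eq:three}
\ip rb-\ip{yb}{Qb}+\sum_ia_ib_iy_iQ_{ii}.
\end{equation}
The middle term is at most $\|b\|^2$ in absolute value, and these bounds sum to $\tO(M)$.

For the first term of \eqref{eq:three}, write $\widetilde\pi_i=F(g(d_i))$ with $F(s)=(1-\varepsilon)/\{g^{-1}(s)-\varepsilon\}$. By Assumption~\ref{as:model}, $F$ has bounded first and second derivatives between $\min_ig(d_i)$ and $\max_ig(d_i)$. Expand $F$ about the mean of $g(d)$ over $h$. In the linear term, substitute $g(d)=g(\wz)+X\lambda$ and expand $g$ about the mean of $\wz$ over $h$. This expresses $b$ as a vector in the span of $(X,z)$ plus a remainder whose $\ell_1$ norm is $\lesssim\|d\|_h^2+\|z\|_h^2$. The residual $r$ is orthogonal to that span, and $\max_i|r_i|\le\sqrt{2M}$. Hence
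\[
\sum_h|\ip rb|=\tO(M^{3/2})=\tO(N^{3/7}).
\]

For the last term of \eqref{eq:three}, we use the smaller strata. The mean of $\widetilde\pi$ over any subset of $h$ with at least $m$ units is within $\|\widetilde\pi\|_h/\sqrt m$ of its mean over $h$. This applies to each small stratum and to the reduced stratum. So $|b_i|\lesssim|\zeta_i|+\|d\|_h/\sqrt m$, where $\zeta_i$ is the deviation of $\widetilde\pi_i$ from its small-stratum mean. Use $\sum_iQ_{ii}^2\le\sum_iQ_{ii}\le p$ in each stratum, and then the Cauchy--Schwarz inequality across strata:
\[
\sum_h\sum_i|b_i|Q_{ii}\lesssim\sqrt{\frac NM}\Big(\sqrt p\,\|d\|_{T_m(\widehat v)}+\frac p{\sqrt m}\|d\|_{T_M(\widehat v)}\Big)=\tO\Big(\frac{p\sqrt N}{\sqrt m}\Big).
\]
This is $o(\sqrt N)$, because $p/\sqrt m\le N^{1/15-1/14}$.

\emph{Second moment of the remainder.} Put $\xi_i=\delta_i/\bar\pi-1$, which has mean $b_i$, and let $\bar\xi$ be the average of the $\xi_i$. Put
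\[
t_1=\frac{L\bar\pi}n,\qquad t_2=\frac{L(L-1)\bar\pi^2}{n(n-1)} .
\]
On the event $n>L\bar\pi/2$, both are bounded and $|t_1-1|+|t_2-1|\lesssim|\bar\xi|+1/L$. Expanding \eqref{eq:ref} on this event gives
\[
\sum_i(\delta_i\widetilde\omega_i-1)y_i
=t_1\ip{y-\bar y\mathbf 1}\xi-t_2\ip{Qy}\xi-t_2\ip{Q(\xi y)}{Q\xi}+O(p),
\]
where $\bar y$ is the mean over the reduced stratum and $O(p)$ collects the terms containing $Q_{ii}$.

The $\xi_i$ are bounded and independent. Hence, for fixed $f$, their $L^4$ norms satisfy
\[
\|\bar\xi\|_{L^4}\lesssim L^{-1/2},\qquad
\|\ip f\xi\|_{L^4}\lesssim\|f\|(1+\|b\|),\qquad
\big\|\,\|Q\xi\|+\|P(\xi y)\|\,\big\|_{L^4}\lesssim\sqrt p+\|b\| .
\]
For the last bound, expand the centered vectors in an orthonormal basis of the range of $P$. Since $r=y-\bar y\mathbf 1-Qy$, the expansion above differs from $\ip r\xi$ by a term with $L^2$ norm $\lesssim p+\|b\|^2$. Also
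\[
\Big|\ip r\xi-\sum_i(\delta_i/\widetilde\pi_i-1)r_i\Big|=\Big|\sum_i\delta_ir_ib_i/\widetilde\pi_i\Big|\lesssim\sqrt L\,\|b\|,
\]
and $\|b\|\lesssim\sqrt L$. On the complementary event, $|U_h|\lesssim L^4$ and \eqref{eq:chern} applies. Thus $\E U_h^2\lesssim p^2+L\|b\|^2$. The sum over $h$ is $O(p^2N/M)+\tO(M^2)=o(N)$, which proves \eqref{eq:lin}.

\emph{Comparison with $V_{\rm opt}$.} Let $e=y-X\beta$ attain $V_{\rm opt}$. On each reduced stratum $\|r\|\le\|e\|$, and the $d_i$ differ by at most $2\|d\|_h$. Therefore
\[
\sum_i(d_i-1)r_i^2\le\sum_i(d_i-1)e_i^2+4M\|d\|_h .
\]
By \eqref{eq:hom}, $M\sum_h\|d\|_h=\tO(M\sqrt N)=o(N)$. Finally, $\widetilde\pi_i^{-1}-1=(d_i-1)/(1-\varepsilon)$ and $V_{\rm opt}\le BN$. So $V\le V_{\rm opt}+o(N)$.

\emph{Variance estimation and normality.} With probability tending to one, $n>L\bar\pi/2$ in all reduced strata. Take expectations restricted to this event, and put $\psi=L/n$, so that $\psi\delta=t_1(1+\xi)$. The moment bounds above give
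\[
\E\big|\psi\|\delta y\|^2-\|y\|^2\big|\lesssim\sqrt L(1+\|b\|),\qquad
\E\|P(\psi\delta y-y)\|\lesssim\sqrt p+\|b\|,
\]
and $\E\max_i|\psi-\widetilde\pi_i^{-1}|\lesssim L^{-1/2}+\|b\|$. Now $\|r\|^2=\|y\|^2-\|Py\|^2$, and $\|\psi\delta y\|+\|y\|\lesssim\sqrt L$. So the contribution of $h$ to $\widehat V-V$ has expected absolute value $\lesssim\sqrt{Lp}+L\|b\|$. The sum over $h$ is $O(N\sqrt{p/M})+\tO(M\sqrt N)=o(N)$.

The summands in \eqref{eq:lin} are $O(\sqrt M)$ in absolute value. By the Berry--Esseen theorem, their standardized sum is conditionally within $O(\sqrt{M/V})$ of the standard normal law in Kolmogorov distance. On $V\ge cN$ this tends to zero. Slutsky's lemma completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Apply Lemma~\ref{lem:noise} with $\tau=4\ell$ to every $T(v)$, and to $f=y$ and all $f=\rho^{T(v),u}$. For $K$ large we have $m\ge24B\ell$, and the total failure probability is at most $1/N$. Here $\|f\|_T\le\sqrt N$ and $\|\bD_T\|\le B\sqrt N$. So, outside the failure event,
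\begin{equation}\label{eq:ranknoise}
|\ip{\Delta_T-\bD_T}f|\lesssim\sqrt{N\ell}
\end{equation}
for all these $T$ and $f$.

Define the seminorm $H_T(f)=\sum_hN_h^{-1}\sum_{i<j\in h}|f_i-f_j|$. Then $H_T(f)\le\|f\|_1$ and $\|\bD_T\|_1\le2BH_T(\pi)$. Direct calculation gives
\[
\ip{\bD_T}{\rho^{T,u}}=-\sum_h\frac1{N_h\bar\pi_h}\sum_{i<j\in h}(\pi_i-\pi_j)\operatorname{sign}(u_i-u_j).
\]
Let $(u^*,F)$ attain the minimum in the theorem. Put $f^*=F(u^*)$ and $\eta=\|\pi-f^*\|_1$. By monotonicity, the terms $(f_i^*-f_j^*)\operatorname{sign}(u^*_i-u^*_j)$ have a common sign and have absolute values $|f_i^*-f_j^*|$. Therefore, for every $T$,
\[
H_T(\pi)-(B+1)\eta\le\max_{u\in\cR}|\ip{\bD_T}{\rho^{T,u}}|\le BH_T(\pi).
\]
The ranges of $f^*$ over the strata of $T(u^*)$ sum to at most one, so $H_{T(u^*)}(\pi)\le m+\eta$. The definition of $\check T$ and \eqref{eq:ranknoise} now give $H_{\check T}(\pi)\lesssim\eta+\sqrt{N\ell}$. Finally,
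\[
N|\check\mu-\mu|\le\|\bD_{\check T}\|_1+|\ip{\Delta_{\check T}-\bD_{\check T}}y|\lesssim\eta+\sqrt{N\ell}. \qquad\qed
\]

\section*{References}
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\small
\item Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. \emph{Scandinavian Journal of Statistics} 46, 517--544.
\item Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. \emph{Econometrica} 92, 1503--1519.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} 87, 376--382.
\item Foster, D. P. and Hart, S. (2021). Forecast hedging and calibration. \emph{Journal of Political Economy} 129, 3447--3490.
\item Gopalan, P., Hu, L., Kim, M. P., Reingold, O. and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. \emph{Proceedings of ITCS}.
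\item Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. \emph{Proceedings of ITCS}.
\item Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100, 417--430.
\item Haziza, D. and Lesage, \'E. (2016). A discussion of weighting procedures for unit nonresponse. \emph{Journal of Official Statistics} 32, 129--145.
\item He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. \emph{Journal of the Royal Statistical Society B} 78, 917--931.
\item Hu, L., Tian, K. and Yang, C. (2025). Omnipredicting single-index models with multi-index models. \emph{Proceedings of STOC}.
\item Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{Proceedings of COLT}.
\item Kim, J. K., Kwon, Y. and Qiu, Y. (2026). Bregman projection for calibration estimation in survey sampling. arXiv:2603.20780.
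\item Little, R. J. A. (1986). Survey nonresponse adjustments for estimates of means. \emph{International Statistical Review} 54, 139--157.
\item Liu, Y. and Qin, J. (2024). Tuning-parameter-free propensity score matching approach for causal inference under shape restriction. \emph{Journal of Econometrics} 244.
\item Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
\item Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. \emph{International Statistical Review} 55, 191--202.
\item Rosenbaum, P. R. and Rubin, D. B. (1984). Reducing bias in observational studies using subclassification on the propensity score. \emph{Journal of the American Statistical Association} 79, 516--524.
\item van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
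\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, L., Zhang, Y., Richardson, T. S. and Zhou, X.-H. (2016). Robust estimation of propensity score weights via subclassification. arXiv:1602.06366.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 768--774.
\item Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{Proceedings of ICML}.
\end{list}

\end{document}
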